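\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lb}{\underline{\nu}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Logarithmic Regret for\\ Resource Allocation with Semi-Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a learner who repeatedly splits one unit of a resource among several arms. An arm succeeds with probability proportional to its share, up to an unknown cut-off. \cite{DC} gave an algorithm for this problem whose regret after $n$ iterations is $O(\log n)$. We give a short, self-contained proof of their theorem, for the same algorithm and with the same dependence on all the problem parameters. The longest part of the original analysis, which uses two phases and three inductions, is replaced by a one-step inequality for a single potential function. The proof also extends the range of the algorithm's parameter from $c>2$ to $c>1$.
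\end{abstract}

\section{Introduction}

We consider the repeated division of a resource among $K$ arms whose needs are unknown. An arm that receives too little may fail, and whatever it receives beyond its need is lost to the other arms. The learner sees which arms succeeded, and wants to collect as many successes as possible in $n$ iterations.

More precisely, on iteration $t$ the learner picks amounts $M_{1,t},\dots,M_{K,t}\ge0$ that sum to at most $1$. Given these amounts and the past, the success indicator $X_{k,t}\in\{0,1\}$ of arm $k$ has mean $\min(1,M_{k,t}/\nu_k)$. The cut-offs $\nu_k>0$ are hidden from the learner.

This model is due to \cite{LCS}, who obtained a regret of $O(\log^2n)$ with an optimistic algorithm in the spirit of UCB \citep{UCB}. \cite{DC} reduced the regret to $O(\log n)$ and showed that this order is optimal. Their algorithm records the largest amount with which each arm has failed, which is surely a lower bound on its cut-off, and offers the arm slightly more than that. Most of their proof goes into showing that these probes are cheap (their Lemmas 3 and 4).\footnote{Statement numbers refer to the arXiv version of \cite{DC}.} They cut the run at the time when the lower bound reaches a fixed fraction of the cut-off. One induction treats the first phase, a second treats the later phase, and a third bounds an exponential moment at the junction. In all, this part takes ten auxiliary lemmas (their Lemmas 8--17). We know of no other proof of their theorem.

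We show that the run does not have to be cut. The relative error of the lower bound, multiplied by the inverse of the relative probe size, is a potential function that works from the first probe to the last. Its drift follows from Bernoulli's inequality. The probabilistic estimates of the algorithm are handled by one standard family of supermartingales, and the only outside result that we use is Ville's maximal inequality.

Several ingredients come from earlier work. The algorithm, the quantities $h_t$ and $w_t$ below, and the update rule for $w_t$ are from \cite{DC}. Their single-arm analysis shows that $t$ times the expected error stays bounded, and our potential is an analogue of that product. Our decomposition of the regret is a variant of their Lemma 2, which builds on \cite{LCS}, and the union bound in our Lemma~\ref{lem:bad} follows their Lemma 20. For the supermartingale method, see \cite{HRMS}. Related models include several resource types \citep{LCS2} and censored feedback \citep{VHRS,BCCC,MFPSP}.

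\section{Single Arm Problem}\label{sec:single}

We first isolate the part of the algorithm that concerns one arm. The other arms affect it only by limiting the resource that it receives, so we allow its allocation to be cut in an arbitrary way. Throughout, $\log$ is the natural logarithm and $(z)_+=\max(z,0)$.

Fix $c>1$, a cut-off $\nu$ and an initial lower bound $u_0\in(0,\nu]$, and let $s_0=0$. The \emph{probe size} on iteration $t$ is
\begin{equation}\label{eq:r}
r_t=c\,u_{t-1}\exp\Big(-\frac{s_{t-1}}{c\,u_{t-1}}\Big).
\end{equation}
The arm receives any amount $M_t\in[0,u_{t-1}+r_t]$. Let $Z_{t-1}$ denote all that is known just before the outcome $X_t$ is revealed, including $M_t$, so that $\Pr[X_t=1\mid Z_{t-1}]=\min(1,M_t/\nu)$. The \emph{overshoot} is $y_t=(M_t-u_{t-1})_+$, and the updates are
\[
s_t=s_{t-1}+y_t,\qquad u_t=u_{t-1}+(1-X_t)y_t .
\]
A failure requires $M_t<\nu$, so $u_t\le\nu$ for all $t$. We measure the overshoot on two scales,
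\[
\delta_t=\frac{y_t}{u_{t-1}}\in[0,c],\qquad h_t=\frac{y_t}{r_t}\in[0,1].
\]
The first accounts for the resource spent on probing. The second equals $1$ when the allocation is not cut, so $\sum_th_t(1-X_t)$ bounds the number of failures on such iterations.

\begin{theorem}\label{thm:single}
Let $n\ge1$ and $\Lambda=c\log(2n+1)+\E\log(u_n/u_0)$. Then
\[
\E\sum_{t=1}^n\delta_t\le(c+1)\Lambda
\qquad\text{and}\qquad
\E\sum_{t=1}^nh_t(1-X_t)\le\frac{(c+2)^2}{c-1}\,\Lambda .
\]
\end{theorem}

App.~\ref{app:single} contains the proof. Its potential function is
\begin{equation}\label{eq:phi}
\Phi_t=\eps_tw_t,\qquad\text{where}\qquad \eps_t=1-\frac{u_t}{\nu},\qquad w_t=\exp\Big(\frac{s_t}{c\,u_t}\Big).
\end{equation}
One may think of $w_t$ as a clock, which iteration $t$ advances by about $h_t$. This raises the potential by about $\eps_{t-1}h_t$, which is roughly the expectation of $h_t(1-X_t)$. A failure lowers the potential by at least about $ch_t$. When $u_t$ is close to $\nu$, the reason is that the error shrinks. When $u_t$ is far below $\nu$, the reason is that the clock is set back. One inequality covers both effects, and the decrease wins because $c>1$.

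\begin{remark}
The proof uses only two properties of the arm: it surely succeeds when $M_t\ge\nu$, and $\Pr[X_t=1\mid Z_{t-1}]\le M_t/\nu$.
\end{remark}

\section{Multi-Arm Problem}

We return to $K$ arms, numbered for the analysis so that $\nu_1\le\dots\le\nu_K$. Let $\ell\in\{0,\dots,K\}$ be the largest index with $\nu_1+\dots+\nu_\ell\le1$. An optimal allocation fills arms $1,\dots,\ell$ and gives the remainder to arm $\ell+1$, if there is one. Its expected reward is $\OPT=K$ if $\ell=K$, and otherwise
\[
\OPT=\ell+\frac{1-\nu_1-\dots-\nu_\ell}{\nu_{\ell+1}} .
\]
In both cases $\OPT\le\min(\ell+1,K)$. The regret on iteration $t$ is $R_t=\OPT-\sum_kX_{k,t}$, and $R^{(n)}=\sum_{t=1}^nR_t$. The gaps between the arms enter through
\[
\Gamma=\frac{\nu_{\ell+1}}{\nu_{\ell+1}-\nu_\ell}+\sum_{k=\ell+2}^K\frac{\nu_k}{\nu_k-\nu_{\ell+1}} .
\]
Here $\nu_0=0$. We set $\Gamma=0$ if $\ell=K$, and $\Gamma=\infty$ if a denominator vanishes.

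\paragraph{Our Contribution:}
We give a new proof of the following bound. For $c>2$ it is Theorem 2 of \cite{DC}, whose constant $C_1$ equals $C\Gamma$.

\begin{theorem}\label{thm:multi}
For every $c>1$ there is a constant $C$, depending only on $c$, such that the algorithm of Fig.~\ref{fig:alg} satisfies, for all $K\ge1$, all positive cut-offs and all $n\ge2$,
\[
\E R^{(n)}\le C\ell\log n+C\,\Gamma\log n+C\Big((\ell+1)\max\Big(1,\log\frac1{\nu_1}\Big)+K\log K\Big).
\]
\end{theorem}

\section{Algorithm}

Fig.~\ref{fig:alg} restates the algorithm of \cite{DC} in lighter notation. Each arm has two lower estimates of its cut-off. The deterministic estimate $u_{k,t}$ evolves as in Sec.~\ref{sec:single}. The probabilistic estimate $p_{k,t}$ is computed from the \emph{safe} allocations, those with $M_{k,t}\le u_{k,t-1}$, for which the success probability is known to be linear. The larger of the two estimates sets the priority of the arm.

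\begin{figure}[ht]
\hrule\medskip
Start with $u_{k,0}=p_{k,0}=s_{k,0}=\sigma_{k,0}=x_{k,0}=0$ for all $k$. On iteration $t=1,2,\dots$:
\begin{enumerate}
\item Set $L=1$. Visit the arms in increasing order of $\lb_{k,t-1}=\max(u_{k,t-1},p_{k,t-1})$, breaking ties by any rule. For the current arm $k$ write $u=u_{k,t-1}$ and, if $u>0$, let $r_{k,t}=cu\exp(-s_{k,t-1}/(cu))$. Choose $M_{k,t}$ by the first case that applies, and subtract it from $L$.
\begin{center}
\begin{tabular}{lll}
Case I: & $u=0$ & $M_{k,t}=2^{1-t}/K$\\
Case A: & $L\ge u+r_{k,t}$ & $M_{k,t}=u+r_{k,t}$\\
Case B: & $u<L<u+r_{k,t}$ & $M_{k,t}=u$ or $M_{k,t}=L$, by a fair coin\\
Case C: & $L\le u$ & $M_{k,t}=L$
\end{tabular}
\end{center}
\item Observe the outcomes. For each arm $k$, let $y_{k,t}=(M_{k,t}-u_{k,t-1})_+$, except that $y_{k,t}=0$ in case I. Let $a_{k,t}=M_{k,t}\ind{M_{k,t}\le u_{k,t-1}}$. Update
\begin{align*}
u_{k,t}&=\max\big(u_{k,t-1},(1-X_{k,t})M_{k,t}\big), & s_{k,t}&=s_{k,t-1}+y_{k,t},\\
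x_{k,t}&=x_{k,t-1}+X_{k,t}\ind{M_{k,t}\le u_{k,t-1}}, & \sigma_{k,t}&=\sigma_{k,t-1}+a_{k,t}.
\end{align*}
\item Let $\zeta_t=\big(\sqrt{1/2}+\sqrt{1/2+\log(Kt^3)}\big)^2$. Set $p_{k,t}=0$ if $\sigma_{k,t}=0$, and otherwise
\[
p_{k,t}=\left(\sqrt{\frac{\zeta_t}{2\sigma_{k,t}}}+\sqrt{\frac{\zeta_t}{2\sigma_{k,t}}+\frac{x_{k,t}}{\sigma_{k,t}}}\right)^{-2}.
\]
\end{enumerate}
\hrule
\caption{The algorithm of Dagan and Crammer, with parameter $c$.}\label{fig:alg}
\end{figure}

Arms in case I have $\lb_{k,t-1}=0$. They are therefore visited first, and they take at most one unit together, so the allocation is feasible. We will use the bounds
\begin{equation}\label{eq:basic}
u_{k,t}\le v_k:=\min(1,\nu_k),\qquad 1+\log(Kt^3)\le\zeta_t\le2+2\log(Kt^3).
\end{equation}

\section{Proof Outline of Theorem~\ref{thm:multi}}\label{sec:outline}

We state four lemmas and derive the theorem from them. The lemmas are proved in App.~\ref{app:multi}. We may assume that $\Gamma<\infty$. Let $H_t$ be the history of the first $t$ iterations, together with the visiting order for iteration $t+1$. Let $Z_t$ consist of $H_t$ and the allocations of iteration $t+1$.

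Call iteration $t$ \emph{good} if $u_{k,t-1}>0$ and $\lb_{k,t-1}\le\nu_k$ for all $k$, and \emph{bad} otherwise. Bad iterations are rare, because initialization ends quickly and $p_{k,t}$ seldom exceeds $\nu_k$.

\begin{lemma}\label{lem:bad}
In expectation, at most $\log_2(1/v_1)+6$ iterations are bad.
\end{lemma}

The regret of a good iteration has two sources. The first is probing. As in Sec.~\ref{sec:single}, let $\delta_{k,t}=y_{k,t}/u_{k,t-1}$ and $h_{k,t}=y_{k,t}/r_{k,t}$, both taken to be $0$ in case I. We charge arm $k$ the amount
\[
f_{k,t}=h_{k,t}(1-X_{k,t})+4\delta_{k,t}.
\]
The second source is handing the remainder of the resource to the wrong arm. On a good iteration, let $j_t$ be the position in the visiting order of the first arm that is not in case A, with $j_t=K+1$ if there is none. If $j_t\le K$, call this arm $k_t$ the \emph{boundary arm}. Let $L_t$ be the resource left when it is reached, and let $b_t=\min(L_t,u_{k_t,t-1})$. Define
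\[
g_t=\begin{cases}
b_t\,\big(1/\nu_{j_t}-1/\nu_{k_t}\big)_+ & \text{if $t$ is good and } \ell\le j_t\le\min(\ell+1,K),\\
0&\text{otherwise.}
\end{cases}
\]
No coin is tossed before the boundary arm is reached, so $j_t,k_t,L_t,b_t$ and $g_t$ are determined by $H_{t-1}$.

\begin{lemma}\label{lem:round}
If iteration $t$ is good, then $\E[R_t\mid H_{t-1}]\le\sum_{k=1}^K\E[f_{k,t}\mid H_{t-1}]+g_t$.
\end{lemma}

A bad iteration costs at most $\ell+1$. Summing over $t$ and using Lemma~\ref{lem:bad} gives
\begin{equation}\label{eq:total}
\E R^{(n)}\le\sum_{k=1}^K\E\sum_{t=1}^nf_{k,t}+\E\sum_{t=1}^ng_t+(\ell+1)\Big(\log_2\frac1{v_1}+6\Big).
\end{equation}
The first term is bounded by applying Theorem~\ref{thm:single} to each arm, starting from its first failure. Put $\gamma=(c+2)^2/(c-1)+4(c+1)$.

\begin{lemma}\label{lem:probe}
For every arm $k$, \ $\E\sum_{t=1}^nf_{k,t}\le\gamma\big(c\log(2n+1)+\log(8K)\big)$.
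\end{lemma}

The second term is bounded as in the analysis of UCB. The boundary arm receives $b_t$ as a safe allocation with probability at least $1/2$. Once an inferior arm has collected enough safe resource, its probabilistic estimate moves it back in the order.

\begin{lemma}\label{lem:rank}
$\E\sum_{t=1}^ng_t\le K+280\,\Gamma\log n$.
\end{lemma}

We substitute these two lemmas into \eqref{eq:total}. For $n\ge2$, both $\log(2n+1)$ and $\log8$ are at most $3\log n$, and $1\le2\log n$. Hence
\[
\E R^{(n)}\le\big(3(c+1)\gamma+2\big)K\log n+280\,\Gamma\log n+\gamma K\log K+8(\ell+1)\max\Big(1,\log\frac1{\nu_1}\Big).
\]
Finally, $\Gamma$ is a sum of $K-\ell$ terms, each at least $1$, so $K\le\ell+\Gamma$. Theorem~\ref{thm:multi} follows with $C=3(c+1)\gamma+282$.

\section{Summary}

We reproved the regret upper bound of \cite{DC} for their algorithm, and extended it to every $c>1$. The main step is that the single potential $\eps_tw_t$ controls the deterministic estimate, both far from the cut-off and close to it, however the allocations are cut. Their lower bounds are separate results, which we neither use nor reprove.

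\appendix

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}

Recall \eqref{eq:phi}, and note that $0\le\eps_t\le1$ and $w_t\ge w_0=1$. Fix $t$. We write $u,\eps,w$ for the values at time $t-1$, and $y,\delta,h$ for the values at time $t$. Put
\[
\rho=\rho_t=\frac{y}{u+y}=\frac{\delta}{1+\delta},\qquad \bar w=\exp\Big(\frac{s_t}{cu}\Big).
\]
By \eqref{eq:r} we have $r_t=cu/w$, so $\delta w=ch$ and $\bar w=we^{h/w}$. Since $e^z\le1+z+z^2$ on $[0,1]$,
\begin{equation}\label{eq:clock}
w\le\bar w\le w+h+h^2/w\le w+h+\min(1,\delta).
\end{equation}
After a success, $u_t=u$ and $w_t=\bar w$. After a failure, $u=(1-\rho)u_t$ and $w_t=\bar w^{1-\rho}$. Also, $M_t\le u+y$, so
\begin{equation}\label{eq:succ}
\E[X_t\mid Z_{t-1}]\le\frac{u+y}{\nu}.
\end{equation}

\paragraph{The overshoots.}
By \eqref{eq:clock}, $w_t\le w_{t-1}+2$ after either outcome. Hence $s_n=cu_n\log w_n\le c\nu\log(2n+1)$. We split $\rho_t$ according to the outcome. The inequality $\rho\le-\log(1-\rho)$ and \eqref{eq:succ} give, respectively,
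\[
\rho_t(1-X_t)\le\log\frac{u_t}{u_{t-1}},\qquad \E[\rho_tX_t\mid Z_{t-1}]\le\frac{y_t}{\nu}.
\]
Summing, $\E\sum_t\rho_t\le\E\log(u_n/u_0)+\E s_n/\nu\le\Lambda$. The first claim follows, because $\delta_t=(1+\delta_t)\rho_t\le(c+1)\rho_t$.

\paragraph{The failures.}
After a success, $\Phi_t=\eps\bar w$. After a failure, $u=(1-\rho)u_t$ gives $(1-\rho)\eps_t=\eps-\rho$. Bernoulli's inequality $\bar w^{1-\rho}\le(1-\rho)\bar w+\rho$ then yields
\[
\Phi_t=\eps_t\bar w^{1-\rho}\le(\eps-\rho)\bar w+\rho\le\eps\bar w-ch+(c+1)\rho,
\]
where the last step uses $\rho\bar w\ge\rho w=(1-\rho)\delta w=(1-\rho)ch\ge ch-c\rho$. Now $\rho\le\delta$, and $\eps\bar w\le\Phi_{t-1}+\eps h+\delta$ by \eqref{eq:clock}. Therefore, after either outcome,
\[
\Phi_t-\Phi_{t-1}\le\eps h-c\,h(1-X_t)+(c+2)\delta .
\]
By \eqref{eq:succ}, the conditional probability of a failure is at least $\eps-y/\nu\ge\eps-\delta$. Thus $\eps h\le\E[h(1-X_t)\mid Z_{t-1}]+\delta$, and
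\[
\E[\Phi_t-\Phi_{t-1}]\le-(c-1)\,\E[h_t(1-X_t)]+(c+3)\,\E\delta_t .
\]
We sum over $t$, and use $\Phi_0\le1\le\Lambda$, $\Phi_n\ge0$ and the first claim:
\[
(c-1)\,\E\sum_{t=1}^nh_t(1-X_t)\le\Lambda+(c+3)(c+1)\Lambda=(c+2)^2\Lambda .
\]
This is the second claim. \qed

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

It remains to prove the four lemmas of Sec.~\ref{sec:outline}.

\subsection{Table of definitions}

\begin{center}
\begin{tabular}{ll}
$u_{k,t}$, $p_{k,t}$ & the two estimates ($\lb^{\mathrm d}_{k,t}$ and $\lb^{\mathrm p}_{k,t}$ in \citealp{DC})\\
$\lb_{k,t}$, $v_k$ & $\max(u_{k,t},p_{k,t})$ and $\min(1,\nu_k)$\\
$y_{k,t}$, $s_{k,t}$ & the overshoot and its running sum (their $s^{\mathrm d}_{k,t}$)\\
$\delta_{k,t}$, $h_{k,t}$ & the overshoot divided by $u_{k,t-1}$ and by $r_{k,t}$\\
$a_{k,t}$, $\sigma_{k,t}$ & the safe allocation and its running sum (their $s^{\mathrm p}_{k,t}$)\\
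$x_{k,t}$ & the number of successes on safe allocations (their $x^{\mathrm p}_{k,t}$)\\
$k_t$, $j_t$ & the boundary arm and its position\\
$L_t$, $b_t$ & the resource left for $k_t$, and $\min(L_t,u_{k_t,t-1})$
\end{tabular}
\end{center}

\subsection{Proof of Lemma~\ref{lem:round}}

We begin with two facts about a good iteration $t$. The first is an observation of \cite{LCS}. Each of the arms $k=1,\dots,i$ has $\lb_{k,t-1}\le\nu_i$, and therefore
\begin{equation}\label{eq:order}
u_{k,t-1}\le\lb_{k,t-1}\le\nu_i\quad\text{for every arm $k$ among the first $i$ visited.}
\end{equation}
The second concerns the boundary arm. In case C it receives the safe amount $b_t=L_t$. In case B it receives either the safe amount $b_t$, or $b_t$ plus an overshoot of $L_t-b_t$, with equal probabilities. In both cases,
\begin{equation}\label{eq:coin}
M_{k_t,t}\ge b_t,\qquad b_t\le2\,\E[a_{k_t,t}\mid H_{t-1}],\qquad L_t-b_t\le2\,\E[y_{k_t,t}\mid H_{t-1}].
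\end{equation}

Write $j=j_t$, and let $A$ be the set of the first $j-1$ arms visited. They are in case A, so they have $h_{k,t}=1$. Their number of successes is thus $j-1-F$, where $F=\sum_{k\in A}h_{k,t}(1-X_{k,t})$. If $j>\min(\ell+1,K)$, then $\OPT\le j-1$, so $R_t\le F$ and we are done.

Suppose that $j\le\min(\ell+1,K)$. The optimal allocation fills arms $1,\dots,j-1$, and earns at most $1/\nu_j$ per unit on the rest of the resource. Hence
\[
\OPT\le j-1+D,\qquad\text{where}\quad D=\frac{1-\nu_1-\dots-\nu_{j-1}}{\nu_j}.
\]
We have $1=\sum_{k\in A}(u_{k,t-1}+y_{k,t})+L_t$. By \eqref{eq:order}, $\sum_{k\in A}u_{k,t-1}\le\nu_1+\dots+\nu_{j-1}$, and $u_{k,t-1}\le\nu_j$ for all $k\in A\cup\{k_t\}$. It follows that
\begin{equation}\label{eq:D}
D\le W+\frac{b_t}{\nu_j},\qquad\text{where}\quad W=\sum_{k\in A}\delta_{k,t}+\frac{L_t-b_t}{u_{k_t,t-1}},
\end{equation}
and that $b_t\le\nu_j$. The boundary arm receives at least $b_t$, and $b_t\le\nu_{k_t}$, so it succeeds with probability at least $b_t/\nu_{k_t}$. Therefore
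\[
\E[R_t\mid H_{t-1}]\le\E[F\mid H_{t-1}]+W+b_t\Big(\frac1{\nu_j}-\frac1{\nu_{k_t}}\Big).
\]
If $j\ge\ell$, the last term is at most $g_t$. If $j<\ell$, then $\nu_1+\dots+\nu_{j+1}\le1$, so $D\ge2$, and \eqref{eq:D} gives $W\ge1\ge b_t/\nu_j$. In that case the last term is at most $W$. Either way, the right-hand side is at most $\E[F\mid H_{t-1}]+2W+g_t$. The lemma follows, since $W\le2\sum_k\E[\delta_{k,t}\mid H_{t-1}]$ by \eqref{eq:coin}. \qed

\subsection{Proof of Lemma~\ref{lem:probe}}

Let $\tau_k$ be the iteration of the first failure of arm $k$, so the arm is in case I exactly when $t\le\tau_k$. For $t\ge1$, the event $\tau_k>t$ requires a success with the amount $2^{1-t}/K$, which has probability at most $2^{1-t}/(K\nu_k)$. With a union bound for the maximum, we get for all $t\ge0$
\[
\Pr[\tau_k>t]\le2^{1-t}/v_k,\qquad\Pr\big[\max_k\tau_k>t\big]\le2^{1-t}/v_1 .
\]
For $0<v\le1$, at most $\log_2(1/v)+2$ of the numbers $2^{1-t}/v$, $t\ge0$, exceed $1$, and the others sum to at most $2$. Hence
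\begin{equation}\label{eq:tau}
\E\tau_k\le\log_2(1/v_k)+4,\qquad\E\max_k\tau_k\le\log_2(1/v_1)+4 .
\end{equation}

Condition on $\tau_k=i$. Then $f_{k,t}=0$ for $t\le i$, and $s_{k,i}=0$. Cases A, B and C all allocate at most $u_{k,t-1}+r_{k,t}$. So on iterations $i+1,\dots,i+n$, arm $k$ follows the process of Sec.~\ref{sec:single} with $u_0=2^{1-i}/K$, and its estimate never exceeds $v_k$. Since $f_{k,t}\ge0$, Theorem~\ref{thm:single} gives
\[
\E\Big[\sum_{t=1}^nf_{k,t}\,\Big|\,\tau_k=i\Big]\le\gamma\big(c\log(2n+1)+\log(v_kK)+(i-1)\log2\big).
\]
Averaging over $i$ and using \eqref{eq:tau} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:bad}}

We set up two tools, which also serve in the next proof. Fix an arm, omit its index, and let $\mu_t=\sigma_t/\nu$. Safe allocations are at most $\nu$, so $\mu_t\le t$.

First, for every $v>0$ and $t\ge1$,
\begin{equation}\label{eq:index}
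p_t\le v\quad\Longleftrightarrow\quad\frac{\sigma_t}{v}-x_t\le\sqrt{\frac{2\zeta_t\sigma_t}{v}} .
\end{equation}
If $\sigma_t=0$, both statements are true. Otherwise $p_t^{-1/2}$ is the only positive root of the quadratic $\sigma_t\theta^2-\sqrt{2\zeta_t\sigma_t}\,\theta-x_t$, and the right-hand statement says that this quadratic is nonpositive at $\theta=v^{-1/2}$.

Second, given $Z_{t-1}$, the increment $x_t-x_{t-1}$ is a Bernoulli variable with mean $q=\mu_t-\mu_{t-1}$. For real $\lambda$, its moment generating function is $1+q(e^\lambda-1)\le\exp(q(e^\lambda-1))$. So $\exp(\lambda x_t-(e^\lambda-1)\mu_t)$ is a supermartingale. The inequality of \cite{Ville} states that a nonnegative supermartingale $N_t$ with $N_0=1$ satisfies $\Pr[\sup_tN_t\ge\beta]\le1/\beta$ for all $\beta>0$. Thus
\begin{equation}\label{eq:ville}
Y_\lambda:=\sup_{t\ge0}\big(\lambda x_t-(e^\lambda-1)\mu_t\big)\ge0
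\quad\text{satisfies}\quad\Pr[Y_\lambda\ge z]\le e^{-z}\ \text{ for all } z\ge0 .
\end{equation}
In particular, $\E Y_\lambda\le1$.

Now suppose that $p_t>\nu$. By \eqref{eq:index}, $\mu_t-x_t>\sqrt{2\zeta_t\mu_t}$, which forces $\mu_t>2\zeta_t$. Let $i=\lceil\mu_t\rceil$, so that $2\zeta_t<i\le t$, and let $\lambda_i=\sqrt{2\zeta_t/i}$. Using $1-e^{-\lambda}\ge\lambda-\lambda^2/2$ for $\lambda\ge0$, and then $1-1/i\le\mu_t/i\le1$,
\[
Y_{-\lambda_i}\ge\lambda_i(\mu_t-x_t)-\frac{\lambda_i^2\mu_t}{2}
\ge\zeta_t\Big(2\sqrt{\frac{\mu_t}{i}}-\frac{\mu_t}{i}\Big)
\ge\zeta_t\,\frac{\mu_t}{i}\ge\zeta_t-\frac12\ge\log(Kt^3).
\]
By \eqref{eq:ville} and a union bound over $i=1,\dots,t$, we obtain $\Pr[p_t>\nu]\le1/(Kt^2)$.

Iteration $t$ is bad only if $t\le\max_k\tau_k$, or $p_{k,t-1}>\nu_k$ for some $k$. By \eqref{eq:tau}, the expected number of such iterations is at most $\log_2(1/v_1)+4+\sum_{t\ge1}t^{-2}$, and the last sum is less than $2$. \qed

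\subsection{Proof of Lemma~\ref{lem:rank}}

By \eqref{eq:order}, $g_t\le1$ for all $t$, which proves the lemma when $n\le K$. Assume that $n>K$. Then $\zeta_n\le2+8\log n$ by \eqref{eq:basic}.

Fix an arm and omit its index. Fix also $0<v<\nu$, and put $\Delta=1-v/\nu$ and $\lambda=\Delta/4$. We bound the safe resource that the arm collects while its priority value is at most $v$,
\[
S(v)=\sum_{t=1}^na_t\ind{\lb_{t-1}\le v}.
\]
Let $t$ be the last iteration up to $n$ with $\lb_{t-1}\le v$. It exists because $\lb_0=0$. The argument is pathwise, so $t$ need not be a stopping time. Put $m=\sigma_{t-1}/v$. Since $a_t\le u_{t-1}\le v$, we have $S(v)\le\sigma_t\le v(m+1)$. Since $p_{t-1}\le v$, \eqref{eq:index} and the inequality of arithmetic and geometric means give
\[
x_{t-1}\ge m-\sqrt{2\zeta_nm}\ge\Big(1-\frac\Delta2\Big)m-\frac{\zeta_n}{\Delta}.
\]
(This is trivial for $t=1$, where $m=0$.) On the other hand, $\mu_{t-1}=(1-\Delta)m$, so
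\[
(e^\lambda-1)\mu_{t-1}\le\lambda(1+\lambda)(1-\Delta)m\le\lambda\Big(1-\frac{3\Delta}4\Big)m .
\]
Together these give $Y_\lambda\ge\Delta^2m/16-\zeta_n/4$, that is, $m\le(16Y_\lambda+4\zeta_n)/\Delta^2$. As $\E Y_\lambda\le1$,
\begin{equation}\label{eq:S}
\Big(\frac1v-\frac1\nu\Big)\E S(v)\le\Delta\,(\E m+1)\le\frac{17+4\zeta_n}{\Delta}\le70\,\frac{\nu}{\nu-v}\,\log n .
\end{equation}

We now restore the arm index. If $g_t>0$, then $j_t$ lies in $J=\{\ell,\ell+1\}\cap\{1,\dots,K\}$ and $k_t>j_t$. Moreover, $\lb_{k_t,t-1}\le\nu_{j_t}$ by \eqref{eq:order}. Since $\Gamma<\infty$, we have $\nu_k>\nu_j$ whenever $j\in J$ and $k>j$. The middle inequality of \eqref{eq:coin}, followed by \eqref{eq:S}, gives
\[
\E\sum_{t=1}^ng_t\le2\sum_{j\in J}\sum_{k>j}\Big(\frac1{\nu_j}-\frac1{\nu_k}\Big)\E S_k(\nu_j)
\le140\log n\sum_{j\in J}\sum_{k>j}\frac{\nu_k}{\nu_k-\nu_j}.
\]
The last double sum is at most $2\Gamma$, because $\nu_k/(\nu_k-\nu_\ell)\le\nu_k/(\nu_k-\nu_{\ell+1})$ for $k\ge\ell+2$. \qed

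\end{document}
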